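# Sequential Convex MINLP Can Need $2^N$ Iterations When $N$ Breakpoints Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SC-MINLP algorithm of D'Ambrosio, Lee and Wächter solves separable non-convex MINLPs by repeatedly adding breakpoints to a convex MINLP relaxation. We ask how many iterations it needs to match the bound given by $N$ well-chosen breakpoints, and whether another refinement rule could do much better. We assume that the relaxations are solved exactly and that the non-convexity lies in the objective.

For concave quadratic terms, we show that every deterministic rule that treats the rest of the model as a black box needs at least $2^N$ iterations on some instance where $N$ breakpoints close the gap. This holds however many breakpoints the rule uses per iteration. For such terms, SC-MINLP needs at most $(12N+1)2^N$ iterations and a variant needs at most $2^N+3N$, with no dependence on a tolerance or on the data. We also give an explicit model with $3N$ variables on which SC-MINLP needs exactly $2^N$ iterations to close the gap. These lower bounds concern zero or very small tolerances.

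For general terms with finitely many convex and concave pieces, SC-MINLP closes the gap in finitely many iterations if and only if some finite set of breakpoints closes it. With one non-convex constraint, no deterministic black-box rule has an iteration bound in terms of $N$.

**Key words.** mixed-integer nonlinear programming, separable non-convexity, breakpoint refinement, finite termination, lower bounds

**AMS(MOS) subject classifications.** 90C11, 90C26, 90C60

## 1. Introduction

The SC-MINLP algorithm [3] addresses MINLPs whose non-convexity is a sum of univariate functions. It keeps the convex pieces of these functions, interpolates the concave pieces linearly, and passes the result to a convex MINLP solver. The solution of this relaxation, and a local solution of an NLP restriction, then supply new breakpoints. Theorem 2.1 of [3] says that, with zero tolerances, the algorithm either stops at a global solution or generates a sequence whose limit points are global solutions. It does not say which of the two happens, or when.

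The purpose of refining adaptively is to find a small relaxation that proves optimality. So suppose that one exists, with $N_k$ additional breakpoints for the $k$-th function, and put
$$N:=\sum_k N_k,\qquad M:=\prod_k (N_k+1)\le 2^N .$$
We study the number of iterations needed to reach the bound of this relaxation when the non-convexity is in the objective. For functions that are quadratic on their concave pieces, we obtain the following worst-case counts.

| refinement rule | iterations | reference |
|---|---|---|
| every deterministic black-box rule | at least $M$ | Theorem 3.1 |
| SC-MINLP | at most $(12N+1)M$ | Theorem 2.6(a) |
| SC-MINLP with geometrically spaced extra breakpoints | at most $M+3N$ | Theorem 2.6(b) |

The worst case is therefore exponential in $N$, and no deterministic black-box rule improves on that of SC-MINLP by more than a factor $12N+1$. After diagonalization, this class includes every quadratic objective over a compact mixed-integer convex set. We also give a tolerance-free bound for concave pieces with bounded curvature ratio (Theorem 2.4). For general terms in the objective, we determine which alternative of the convergence theorem of [3] occurs (Corollary 2.3).

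Refinement at the solution of a relaxation goes back to Falk and Soland [5]. Later work has strengthened the formulation used by SC-MINLP [2] and proposed related convergent schemes [1, 12]. The iteration bounds that we know for comparable methods, such as [6, 10], grow without limit as the tolerance tends to zero. Shectman and Sahinidis [11] proved finite termination of branch-and-bound for separable concave minimization over a polytope. Our termination result needs no polyhedral structure.

The closest precedents for our measure of performance are one-dimensional. Hansen, Jaumard and Lu [7] showed that Piyavskii's algorithm is within a constant factor of the best choice of evaluation points. Daskalakis, Diakonikolas and Yannakakis [4] determined the analogous ratio for the Chord algorithm. That ratio depends on the tolerance, and they showed that no algorithm for their problem has a constant ratio. We know of no earlier result of this kind for SC-MINLP. Our lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [9], and a construction in the spirit of Klee and Minty [8].

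The upper bounds are proved in §2 and the lower bounds in §3.

## 2. Upper bounds on the number of iterations

We consider
$$\min\Big\{c(x)+\sum_{k=1}^n g_k(x_k)\ :\ x\in X\Big\}, \tag{$\mathcal P$}$$
where $c$ is convex and $X$ is the feasible set of a convex MINLP. The vector $x$ may have more than $n$ components, and $X$ imposes finite bounds $L_k\le x_k\le U_k$ for $k\le n$. Epigraph variables put $\mathcal P$ in the form used in [3]. The knapsack model of [3, §3.3] is an example.

### 2.1. Relaxations and runs

We make three assumptions.

- **A1.** Each $g_k$ is continuous. A finite set $B_k^0$ of initial breakpoints, containing $L_k$ and $U_k$, divides $[L_k,U_k]$ into pieces on which $g_k$ is convex or concave.

A *family* $B$ consists of finite sets $B_k$ with $B_k^0\subseteq B_k\subset[L_k,U_k]$. Let $g_k^B$ equal $g_k$ on the convex pieces, and let it interpolate $g_k$ linearly between consecutive points of $B_k$ on the concave pieces. Then $g_k^B\le g_k$, and adding breakpoints can only increase $g_k^B$. Replacing each $g_k$ by $g_k^B$ gives the relaxation $\mathcal Q(B)$, with optimal value $\operatorname{val}(B)$.

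- **A2.** Every relaxation has an optimal solution. Iteration $t=1,2,\dots$ computes an arbitrary optimal solution $x^t$ of $\mathcal Q(B^t)$, where $B^1=B^0$.
- **A3.** $B_k^{t+1}\supseteq B_k^t\cup\{x_k^t\}$ for all $k$ and $t$.

A sequence of this kind is a *run*. Assumption A3 allows any finite number of further breakpoints, so it covers SC-MINLP with or without those from the NLP restriction. Breakpoints in convex pieces have no effect. We ignore stopping tests until Corollary 2.3.

Fix any *reference family* $B^*$. Let $N_k:=|B_k^*\setminus B_k^0|$, define $N$ and $M$ as in §1, and assume $N\ge1$. Write $g_k^t$ and $g_k^*$ for the underestimators given by $B^t$ and $B^*$. The quantity
$$G_t:=\operatorname{val}(B^*)-\operatorname{val}(B^t)$$
is non-increasing in $t$. Iteration $t$ is *lagging* if $G_t>0$. Let $T$ be the first iteration that is not lagging, with $T=\infty$ if there is none.

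### 2.2. Comparing a run with the reference family

For $t<t'$, define
$$D_k(t):=g_k^*(x_k^t)-g_k^t(x_k^t),\qquad I_k(t,t'):=g_k^{t'}(x_k^{t'})-g_k^t(x_k^{t'})\ \ge 0 .$$
The first is the advantage of $B^*$ at the current iterate. The second is the improvement that the run makes at a later iterate before selecting it.

**Lemma 2.1.** *For $t<t'$, we have $G_t\le\sum_kD_k(t)$ and $\sum_kI_k(t,t')\le G_t-G_{t'}$. Consequently,*
$$G_{t'}\le\sum_k\big(D_k(t)-I_k(t,t')\big). \tag{2.1}$$

*Proof.* Evaluating $x^t$ in $\mathcal Q(B^*)$ gives $\operatorname{val}(B^*)\le \operatorname{val}(B^t)+\sum_kD_k(t)$. Evaluating $x^{t'}$ in $\mathcal Q(B^t)$ gives $\operatorname{val}(B^t)\le\operatorname{val}(B^{t'})-\sum_kI_k(t,t')$. □

Term $k$ is *idle* in iteration $t$ if $D_k(t)\le0$. By Lemma 2.1, every lagging iteration has a term that is not idle.

For such a term, $s:=x_k^t$ lies in a concave piece, strictly between consecutive points $l<u$ of $B_k^t$. Choose consecutive points $q<r$ of $B_k^*$ with $q\le s\le r$. We cannot have $[l,u]\subseteq[q,r]$, since then $D_k(t)\le0$. Three cases remain:

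- If $q\le l$ and $r<u$, the term *approaches $r$ from the left*.
- If $l<q$ and $u\le r$, it *approaches $q$ from the right*.
- If $l<q$ and $r<u$, it *splits* $[q,r]$.

An approached point lies in $(l,u)$, and hence in $B_k^*\setminus B_k^0$. The same is true of the endpoints of a split interval. In particular, at most $N$ terms are ever non-idle. Once split, an interval contains a breakpoint of the run and cannot be split again. So at most $N$ iterations contain a split.

The *pattern* of an iteration without splits records which terms are idle, and which point each other term approaches from which side. There are at most $\prod_k(2N_k+1)$ patterns.

Suppose that term $k$ approaches $p$ from the left in iteration $t$. Approaches from the right are always treated symmetrically. We drop the index $k$ and put
$$a:=p-l,\qquad b:=u-p,\qquad \sigma:=s-l .$$
We call $\sigma$ the *step*. Adding an affine function to $g$ changes neither $D$ nor $I$, so we may assume $g(l)=g(u)=0$. Let $\lambda:=g(p)/a$. On $[l,p]$ the function $g^*$ is affine, with $g^*(l)\le0$ and $g^*(p)=g(p)$. Therefore
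$$0<D(t)\le\lambda\sigma. \tag{2.2}$$
If the term approaches $p$ from the left again in iteration $t'>t$, then, with primes marking the data of that iteration,
$$l<s\le l'<s'\le p<u'\le u,\qquad I(t,t')=g^{t'}(s'). \tag{2.3}$$

### 2.3. Finite termination

**Theorem 2.2.** *Under A1–A3, $T$ is finite for every reference family.*

*Proof.* Otherwise every iteration is lagging, and there is an infinite set $J$ of iterations without splits that share a pattern. Fix $t\in J$, and let $t'\to\infty$ in $J$. Idle terms satisfy $D(t)\le I(t,t')$.

Consider a term that approaches $p$ from the left, normalized at iteration $t$ as above. By (2.3), $l'$ and $s'$ increase to a common limit $\bar s\in(s,p]$, while $u'$ decreases to a limit $\bar u\ge\bar s$. We have
$$I(t,t')=g(l')+\frac{s'-l'}{u'-l'}\big(g(u')-g(l')\big).$$
The fraction lies in $[0,1]$, and it tends to zero if $\bar u>\bar s$. If $\bar u=\bar s$, then $g(u')-g(l')\to0$. In both cases $I(t,t')\to g(\bar s)$. Concavity and (2.2) give
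$$g(\bar s)\ge\lambda(\bar s-l)>\lambda\sigma\ge D(t).$$
Thus, for large $t'\in J$, no summand in (2.1) is positive. This contradicts $G_{t'}>0$. □

Now let the algorithm stop when its upper and lower bounds agree, or when $g_k^t(x_k^t)=g_k(x_k^t)$ for all $k$. The second condition is the feasibility test of [3] with zero tolerance. We apply it in every iteration, whereas the pseudo-code of [3] applies it only when the lower bound has increased.

**Corollary 2.3.** *Under A1–A3, the algorithm stops after finitely many iterations if and only if $\operatorname{val}(B^*)=\operatorname{val}(\mathcal P)$ for some family $B^*$.*

*Proof.* If the algorithm stops, its last family has this property. Conversely, given such a $B^*$, we have $G_t=0$ for $t\ge T$. Lemma 2.1 then gives $I_k(T,t')=0$ for all $k$ and all $t'>T$.

If iteration $t\ge T$ does not stop, then $g_k(x_k^t)>g_k^t(x_k^t)\ge g_k^T(x_k^t)$ for some $k$. Let $l<u$ be the neighbors of $x_k^t$ in $B_k^T$. For every $t'>t$, concavity gives $g_k^{t'}>g_k^T$ throughout $(l,u)$, so $x_k^{t'}\notin(l,u)$. Each such iteration thus excludes a new interval of $B^T$, and there are finitely many. □

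### 2.4. Terms with bounded curvature ratio

**Theorem 2.4.** *Assume A1–A3, and let $\kappa\ge1$ be an integer. Suppose that on each concave piece, $2\mu\le -g_k''\le2\kappa\mu$ for some $\mu>0$ that may depend on the piece. Then $T\le4\kappa N\prod_k(2N_k+1)$.*

*Proof.* In the situation of (2.3), put $\Delta:=l'-s$. We claim that
$$\Delta\ge(\kappa-1)\min\{\sigma,\sigma'\}\quad\Longrightarrow\quad D(t)\le I(t,t'). \tag{2.4}$$
On any interval $[v,w]$ of the piece, the interpolation error at $x$ lies between $\mu(x-v)(w-x)$ and $\kappa$ times that amount. In particular, $\mu b\le\lambda\le\kappa\mu b$.

Suppose first that $\Delta\ge(\kappa-1)\sigma$. The quantity $I(t,t')$ is linear in $g$, and it is non-negative for the concave function $g+\mu x^2$. Hence
$$I(t,t')\ge\mu\big[(s'-l)(u-s')-(s'-l')(u'-s')\big]\ge\mu(\sigma+\Delta)b. \tag{2.5}$$
This is at least $\kappa\mu\sigma b\ge\lambda\sigma\ge D(t)$.

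Suppose next that $\Delta\ge(\kappa-1)\sigma'$. Interpolation on $[l,p]$ gives
$$g(s')\ge\lambda(s'-l)+\mu(s'-l)(p-s')\ge\lambda\sigma+\mu(\Delta+\sigma')(u-s').$$
Also $g(s')-g^{t'}(s')\le\kappa\mu\sigma'(u-s')$. Subtracting yields $I(t,t')\ge\lambda\sigma\ge D(t)$, which proves (2.4).

Take $m$ lagging iterations with the same pattern. By (2.1), each pair of them violates the hypothesis of (2.4) in some non-idle term. For a fixed term, charge each violating pair to a member with the smaller step. The value $\Delta$ of a pair is at least the sum of the steps of the iterations between its members. So an iteration is charged at most $\kappa-1$ times by later iterations, and at most $\kappa-1$ times by earlier ones.

It follows that $m(m-1)/2\le2N(\kappa-1)m$, that is, $m\le4N(\kappa-1)+1$. Summing over the patterns other than the all-idle one, and adding at most $N$ iterations with splits, gives the bound. □

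### 2.5. Quadratic terms

Now assume that, on each concave piece, $g_k$ is an affine function minus $\gamma x^2$, where $\gamma\ge0$ may depend on the piece. We show that the side of an approach can then largely be ignored. This replaces $2N_k+1$ by $N_k+1$.

For $p\in B_k^*\setminus B_k^0$, let $p-\alpha$ and $p+\beta$ be its neighbors in $B_k^*$. Let $a_t$ and $b_t$ be the distances from $p$ to the nearest points of $B_k^t$ on its left and right, both zero if $p\in B_k^t$. These distances are non-increasing in $t$. An approach from the left requires $a_t\le\alpha$, and we call it *near* if $a_t\le\alpha/2$. An approach from the right requires $b_t\le\beta$, and it is near if $b_t\le\beta/2$.

For an approach from the left, put $y:=p-s=a-\sigma$. Subtracting the two interpolation errors at $s$ gives
$$0<D(t)=\gamma\big[\sigma(b+y)-y(\alpha-y)\big]=\gamma\big[\sigma b-y(\alpha-a)\big]. \tag{2.6}$$

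**Lemma 2.5.** *Suppose that a term approaches $p$ from the left in iteration $t$, and let $t'>t$.*

*(i) If it also approaches $p$ from the left in iteration $t'$, then $D(t)\le\gamma\sigma b\le I(t,t')$.*

*(ii) If the approach in iteration $t$ is near, then $a_{t+1}\le y<b_t$.*

*(iii) If it approaches $p$ from the right in iteration $t'$, and both approaches are near, then $D(t)\le I(t,t')$.*

*The mirror images of these statements also hold.*

*Proof.* Part (i) follows from (2.6) and from (2.5) with $\mu=\gamma$. For a near approach, $\alpha-a\ge a\ge\sigma$, so (2.6) gives (ii).

For (iii), write $s'=p+y'$. The mirror image of (ii) gives $y'<a'\le y$. Since $y'<b'\le b$,
$$I(t,t')/\gamma=(a+y')(b-y')-(a'+y')(b'-y')\ge(a-a')(b-y')\ge\sigma b-\sigma y'.$$
Finally, $\sigma y'\le(\alpha-a)y$, so (2.6) completes the proof. □

The *doubling rule* is the following variant of SC-MINLP. Whenever $s=x_k^t$ lies strictly between consecutive breakpoints $l<u$, it adds all the points $l+2^j(s-l)$ and $u-2^j(u-s)$, $j=0,1,\dots$, that lie in $(l,u)$. Their number is finite, though not bounded in advance.

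**Theorem 2.6.** *Assume A1–A3, and let every $g_k$ be quadratic on its concave pieces.*

*(a) Every run satisfies $T\le(12N+1)M$.*

*(b) Every run of the doubling rule satisfies $T\le M+3N$.*

*Proof of (b).* After an approach to $p$ from the left, the last new point $l+2^j\sigma$ not exceeding $p$ shows that $a_{t+1}<a_t/2\le\alpha/2$. So each point has at most one approach from each side that is not near. Discard the at most $3N$ iterations that contain such an approach or a split.

Label each remaining lagging iteration by recording, for each term, the point approached, or a blank if the term is idle. There are $M$ labels, and the all-blank label cannot occur. If $t<t'$ had the same label, then Lemma 2.5(i), (iii) and (2.1) would give $G_{t'}\le0$. Hence there are at most $M-1+3N$ lagging iterations.

*Proof of (a).* We show that approaches that are not near are either confined to one side or too small to matter.

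*Step 1: switches.* For each of the $N$ points $p$, consider the six inequalities
$$a_t\le\alpha,\quad a_t\le\alpha/2,\quad a_t\le\beta,\qquad b_t\le\beta,\quad b_t\le\beta/2,\quad b_t\le\alpha. \tag{2.7}$$
Once true, each stays true. Iteration $t$ is a *switch* if one of them, for some $p$, is false at $t$ and true at $t+1$. There are at most $6N$ switches. An iteration that splits $[q,r]$ is a switch, because the first inequality becomes true for $p=r$.

*Step 2: slow approaches.* Consider approaches in lagging iterations that are not switches. Call such an approach from the left *slow* if $a_t>\alpha/2$ and $b_t\le\alpha$. Call one from the right slow if $b_t>\beta/2$ and $a_t\le\beta$.

Fix a point and a side, say the left. Let $t_1<\dots<t_m$ be the iterations of its slow approaches, which are finite in number by Theorem 2.2. Let $\sigma_i$ be their steps, and put $w_i:=\gamma\sigma_ib_{t_i}$. Since $t_i$ is not a switch, its value of $y$ is at least $a_{t_i+1}>\alpha/2$. Also, $\alpha-a_{t_i}\ge\sum_{h<i}\sigma_h$. By (2.6) and $b_{t_h}\le\alpha$,
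$$w_i>\gamma\,\frac{\alpha}{2}\sum_{h<i}\sigma_h\ge\frac12\sum_{h<i}w_h .$$
The partial sums of the $w_i$ therefore grow by a factor of at least $3/2$ with each term. For $h\le m-2N-2$, this gives $w_{m-1}>\frac12(3/2)^{2N}w_h\ge Nw_h$. Lemmas 2.1 and 2.5(i), applied to $t_{m-1}$ and $t_m$, give $G_{t_{m-1}}\ge w_{m-1}$. Hence
$$D(t_h)\le w_h<G_{t_{m-1}}/N\qquad(h\le m-2N-2). \tag{2.8}$$

Call the last $2N+2$ of the $t_i$ *late*, or all of them if there are fewer. If $m\ge2$, call $t_{m-1}$ a *checkpoint*. Over all points and sides, there are at most $2N(2N+2)\le4NM$ late iterations, and they include the at most $2N$ checkpoints.

*Step 3: labels.* Deleting the switches and checkpoints divides the lagging iterations into at most $8N+1$ blocks of consecutive iterations. Let $t\le t'$ lie in one block, and suppose that $t$ is not late. If term $k$ makes a slow approach in iteration $t$, the corresponding checkpoint comes after $t$, and hence after $t'$. By (2.8),
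$$D_k(t)<G_{t'}/N. \tag{2.9}$$

Label each iteration of the block that is not late by recording, for each term, the point approached, or a blank if the term is idle or its approach is slow. The all-blank label cannot occur, by Lemma 2.1 and (2.9) with $t'=t$.

Suppose that $t<t'$ have the same label. We claim that $D_k(t)\le I_k(t,t')$ for every term whose entry is a point $p$. If both approaches are from the same side, this is Lemma 2.5(i). Otherwise, say that the first is from the left and the second from the right. The truth values in (2.7) are constant from $t$ through $t'+1$, so $a\le\alpha$ and $b\le\beta$ throughout this range.

If $b>\alpha$, then $a\le\alpha<b\le\beta$. The approach from the right is not slow, so it must be near. The mirror image of Lemma 2.5(ii) then gives $b_{t'+1}<a_{t'}\le\alpha$, which makes $t'$ a switch. Hence $b\le\alpha$. The same argument, applied to the approach in iteration $t$, gives $a\le\beta$. Since neither approach is slow, both are near, and Lemma 2.5(iii) proves the claim.

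Only slow approaches can therefore contribute positively to (2.1). There are at most $N$ of them in iteration $t$, so (2.9) makes the right-hand side of (2.1) smaller than $G_{t'}$. This contradiction shows that the labels within a block are distinct.

The number of lagging iterations is thus at most
$$(8N+1)(M-1)+6N+4NM<(12N+1)M.\qquad\square$$

## 3. Lower bounds

Throughout this section, $g_k(x_k)=-x_k^2$ on $[0,1]$ and $B_k^0=\{0,1\}$. The total interpolation error at $s\in[0,1]^n$ is
$$E_B(s):=\sum_k(s_k-l_k)(u_k-s_k),$$
where $l_k<u_k$ are consecutive points of $B_k$ with $l_k\le s_k\le u_k$. Each summand is at most the distance from $s_k$ to $B_k$. It follows that $E_B(s)$ is jointly continuous in $s$ and in the positions of the breakpoints.

### 3.1. Every deterministic black-box rule

A *deterministic black-box rule* chooses each family $B^t$ as a function of the terms $g_k$ and the earlier answers of the solvers. An answer consists of the optimal value and an optimal solution of the relaxation, together with the outcome of the NLP obtained by fixing the integer variables at that solution. The rule does not otherwise inspect $c$ or $X$. It may know the numbers $N_k$, delete breakpoints, and use families of any finite size.

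**Theorem 3.1.** *Let $N_1,\dots,N_n$ be positive integers and $M=\prod_k(N_k+1)$. For every deterministic black-box rule, there is an instance of $\mathcal P$, with linear $c$ and a mixed-binary linear set $X$, such that:*

*(a) $\operatorname{val}(B^*)=\operatorname{val}(\mathcal P)$ for a family $B^*$ with $N_k$ additional breakpoints in term $k$;*

*(b) $\operatorname{val}(B^t)<\operatorname{val}(\mathcal P)$ for $t=1,\dots,M-1$.*

*Moreover, for each $K$ there is an $\varepsilon>0$, depending only on $K$ and the $N_k$, with the following property. If the rule always has $|B_k^t|\le K$, then the gaps in (b) can all be made larger than $\varepsilon$.*

*Proof.* The instance selects one of $M$ items, indexed by $\pi\in\prod_k\{0,\dots,N_k\}$. Item $\pi$ has a position $s^\pi\in[0,1]^n$ and a cost $F_\pi\ge0$:
$$\min\Big\{\sum_\pi\big(F_\pi+\|s^\pi\|^2\big)z_\pi-\sum_kx_k^2\ :\ x=\sum_\pi s^\pi z_\pi,\ \ \sum_\pi z_\pi=1,\ \ z\text{ binary}\Big\}.$$
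The value of item $\pi$ is $F_\pi$ in $\mathcal P$ and $F_\pi-E_B(s^\pi)$ in $\mathcal Q(B)$. The solver breaks ties by a fixed order of the items. The NLP restriction has one feasible point, so it reveals nothing further.

We choose the data while answering the rule. Let $p$ denote a vector with $0<p_{k,1}<\dots<p_{k,N_k}<1$ for each $k$, and put $p_{k,0}:=0$. Let $B(p)$ be the family with these additional breakpoints. Each item is either *frozen*, with fixed data, or *free*, with cost $0$ and position
$$s^\pi(p):=(p_{1,\pi_1},\dots,p_{n,\pi_n}).$$
Initially only item $0$ is frozen, at the origin with cost $0$. We maintain a non-empty open set $V$ of vectors $p$, initially all of them, such that for every $p\in V$:

1. every frozen item satisfies $E_{B(p)}(s^\pi)\le F_\pi$;
2. for each earlier query, the answer given is the first best frozen item, and every free item is strictly worse.

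Suppose that the rule submits $B$ while some item is free. Choose an open box in $V$ on which no $p_{k,i}$ with $i\ge1$ belongs to $B_k$. On this box, the relaxed value of a free item $\pi$ is a polynomial in $p$ with quadratic part $\sum_{k:\pi_k\ne0}p_{k,\pi_k}^2$. These polynomials are non-constant and pairwise distinct. So the box contains a point $\hat p$ at which their values differ from one another and from the values of all frozen items.

If the smallest value at $\hat p$ belongs to a frozen item, we answer with the first such item. Otherwise it belongs to a unique free item $\pi$. We freeze that item at $s^\pi(\hat p)$, with a positive cost smaller than its lead over every other item, and answer with it. It remains strictly worse than the answers to the earlier queries.

In both cases, we shrink $V$ to a small neighborhood of $\hat p$. By continuity, the remaining free items are strictly worse than the new answer throughout this neighborhood. Condition 1 holds for a newly frozen item because $E_{B(p)}(s^\pi(\hat p))\to0$ as $p\to\hat p$.

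The value returned is negative. In the first case it is below the value of a free item, which is at most $0$. In the second it is below the value $0$ of item $0$. Each query freezes at most one of the $M-1$ initially free items, so the first $M-1$ values are negative.

Now fix any $p\in V$. By condition 2, all the answers are correct for the resulting instance, whose optimal value is $0$. Free items have relaxed value $0$ in $\mathcal Q(B(p))$, so condition 1 gives $\operatorname{val}(B(p))=0$. This proves (a) and (b).

For the last assertion, call $V$ together with the frozen data a *state*. We show by induction on $r$ that, from any state with at least $r$ free items, the next $r$ values can be kept below a negative constant that does not depend on the rule. The case $r=0$ is trivial.

Written as tuples with repetitions allowed, the families with $|B_k|\le K$ form a compact set. For each such $B$, respond as above, taking the new $V$ small enough that the strict inequalities hold on its closure. By joint continuity, the same new state is then a valid response to every family in a neighborhood of $B$, with the first best frozen item as the answer. If this neighborhood is small enough, the values returned on it stay below a negative constant. Take a finite subcover, and apply the induction hypothesis to the finitely many new states. □

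With all $N_k=1$, we have $M=2^N$. Together with Theorem 2.6(b), the theorem shows that the best worst-case count of a deterministic black-box rule for quadratic terms lies between $M$ and $M+3N$.

### 3.2. An explicit model of polynomial size

The instances above list $M$ items. For SC-MINLP itself, a short model suffices. Let $\rho:=1/(4n)$, and consider
$$
\begin{array}{ll}
\min & \sum_{k=1}^n(\rho x_k-x_k^2)\\[3pt]
\text{subject to} & x_k+\rho^{\,2+\sum_{i=1}^n2^{i-1}z_i+2^{k-1}w_k}\le\rho,\quad k=1,\dots,n;\\[3pt]
& 0\le x_k\le1-z_k,\quad 0\le w_k\le1,\quad z_k\in\{0,1\},\quad k=1,\dots,n;\\[3pt]
& w_k\le z_i,\quad 1\le i<k\le n.
\end{array}\tag{3.1}
$$
The exponents are affine in the variables, so all constraints are convex.

**Theorem 3.2.** *Model (3.1) has optimal value $0$, and the single additional breakpoint $\rho$ in each term gives a relaxation with value $0$. Started from $B_k^0=\{0,1\}$ with zero tolerances, SC-MINLP first attains the lower bound $0$ in iteration $2^n$. This holds whichever optimal solutions of the relaxations, and whichever feasible solutions of the NLP restrictions, supply the breakpoints.*

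*Proof.* Every feasible point has $0\le x_k\le\rho$, and $x=0$ is feasible. The function $\rho x-x^2$ is non-negative on $[0,\rho]$ and vanishes at both ends. This proves the first sentence.

Identify $z$ with the integer $j=\sum_i2^{i-1}z_i$, and let $A_j:=\{k:z_k=0\}$. For $k\notin A_j$, we have $x_k=0$. For $k\in A_j$, let $\nu$ be the smallest integer above $j$ whose $k$-th binary digit is $0$. Then $\nu=j+1+2^{k-1}$ if $z_i=1$ for all $i<k$, and $\nu=j+1$ otherwise. Taking $w_k$ as large as possible shows that the feasible range of $x_k$ is $[0,\rho-\rho^{\nu+1}]$, independently of the other components of $x$.

We prove the following statement by induction on $j=0,\dots,2^n-1$.

> At the start of iteration $j+1$, the largest breakpoint below $1$ in term $k$ is $\rho-h_k$. Here $h_k=\rho^{i+1}$, and $i$ is the smallest integer $i\ge j$ whose $k$-th binary digit is $0$.

This is clear for $j=0$. Assume it for some $j\le2^n-2$, and put $\theta:=\rho^{j+1}$. Then $h_k=\theta$ for $k\in A_j$, and $h_k\le\rho\theta$ otherwise. The current interpolant $\psi_k$ of $\rho x-x^2$ is non-negative on $[0,\rho-h_k]$, and
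$$\psi_k(\rho-\eta)=-(1-\rho)h_k+(1-h_k)\eta\qquad(0\le\eta\le h_k). \tag{3.2}$$
In particular, $\psi_k\ge-h_k$ on $[0,\rho]$. We compare the assignments $j'$ of the binary variables.

- If $j'<j$, every feasible $x_k$ is at most $\rho-h_k$. The relaxed value is non-negative.
- If $j'=j$, then for each $k\in A_j$ the upper end of the range of $x_k$ has $\eta\le\rho\theta$. By (3.2), it is the unique minimizer of $\psi_k$ on that range, with value at most $-(1-2\rho)\theta$. Since $A_j\neq\emptyset$, the relaxed value is negative. It is also at most $-(|A_j|-\frac12)\theta$.
- If $j'>j$, the highest digit in which they differ belongs to $A_j\setminus A_{j'}$. The relaxed value is at least $-(|A_j|-1)\theta-n\rho\theta=-(|A_j|-\frac34)\theta$.

So iteration $j+1$ selects assignment $j$, returns a negative bound, and adds the upper end of the range of $x_k$ as a breakpoint for each $k\in A_j$. No feasible point of the NLP restriction has a larger $x_k$ for any $k$. This proves the statement for $j+1$.

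For $j=2^n-1$, assignment $j$ forces $x=0$, and every other assignment falls under the first case. The bound in iteration $2^n$ is therefore $0$. □

**Example 1.** For $n=2$ we have $\rho=1/8$, and (3.2) gives the following run.

| iteration | $(z_1,z_2)$ | $(x_1,x_2)$ | lower bound |
|---|---|---|---|
| 1 | $(0,0)$ | $(\rho-\rho^3,\ \rho-\rho^2)$ | $-0.2034$ |
| 2 | $(1,0)$ | $(0,\ \rho-\rho^5)$ | $-0.0136$ |
| 3 | $(0,1)$ | $(\rho-\rho^5,\ 0)$ | $-0.0017$ |
| 4 | any | $(0,0)$ | $0$ |

In general, the gap in iteration $t$ is at most $n\rho^t$. Model (3.1) therefore limits what can be guaranteed about exact solution. It does not predict slow behavior at the tolerance $10^{-4}$ used in the experiments of [3].

### 3.3. One non-convex constraint

The framework of [3] also admits non-convex constraints, which it relaxes by the same interpolation. The iteration bounds of §2 do not extend to them.

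**Proposition 3.3.** *For every deterministic black-box rule and every $m\ge1$, there is a feasible MINLP with a linear objective whose only nonlinearity is a term $-x^2$ in one constraint, such that one additional breakpoint closes the gap, but each of the rule's first $m$ bounds is at least $1$ below the optimal value.*

*Proof.* Consider
$$\min\Big\{\sum_{j=1}^{m+1}jz_j\ :\ \sum_j(F_j+s_j^2)z_j-x^2\le0,\ \ x=\sum_js_jz_j,\ \ \sum_jz_j=1,\ \ z\text{ binary}\Big\},$$
with $s_{m+1}=F_{m+1}=0$ and $F_j>0$ for $j\le m$. Only item $m+1$ is feasible. Item $j$ is feasible for the relaxation exactly when $E_B(s_j)\ge F_j$.

We freeze items $1,2,\dots$ in order, and maintain an open interval $V$, initially $(0,1)$. Given one of the first $m$ queries $B$, return the first frozen item $j\le m$ that is feasible for the relaxation. If there is none, freeze the next item at some $s_j\in V\setminus B$ with $F_j:=E_B(s_j)>0$, and return it. Then shrink $V$ around $s_j$ so that $E_{\{0,p,1\}}(s_j)<F_j$ for all $p\in V$. In every case, the NLP restriction is infeasible.

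After $m$ queries, give any remaining items the data $s_j=0$ and $F_j=1$. Items frozen later have larger objective values, so all the answers are correct, and each is at most $m$. Any single breakpoint $p\in V$ excludes items $1,\dots,m$. □

## 4. Conclusions

For separable non-convexity in the objective, SC-MINLP reaches the bound of every fixed set of breakpoints after finitely many iterations. For quadratic terms, its worst-case number of iterations lies between $M=\prod_k(N_k+1)$ and $(12N+1)M$. Additional breakpoints reduce the upper bound to $M+3N$, and no deterministic black-box rule can go below $M$.

A tolerance-free guarantee that is polynomial in $N$ would therefore require randomization or access to the structure of the model. We do not know whether randomization suffices. We also leave open a tolerance-free iteration bound for concave pieces whose curvature vanishes at an inflection point, where Theorem 2.2 gives only finiteness.
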